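# SKICOD: The Cost of a Greedy Update in Convolutional Sparse Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $K$ atoms of length $W$, one update of greedy convolutional coordinate descent changes about $KW$ correlations, and standard solvers pay for all of them. We ask whether this cost is necessary. We introduce SKICOD, an algorithm that makes each update greedy up to a relative error $\delta$. Its amortized cost per update is $\tilde O(K\Lambda/\delta^2)$ for the steepest-coordinate rule and $\tilde O(K\Lambda^2/\delta^2)$ for the longest-step rule, where $\Lambda$ is the upper frame bound of the dictionary. For Gaussian atoms and fixed $K$ and $\delta$, this is polylogarithmic. We also prove that, under the Strong Exponential Time Hypothesis, neither rule admits a polynomial improvement over $\min(W,\Lambda/\delta^2)$. In particular, exactly greedy updates need time $W^{1-o(1)}$.

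## 1. Greedy Updates with Long Atoms

Convolutional sparse coding describes a signal of length $T$ by a few shifted copies of $K$ atoms of length $W$. Greedy coordinate descent suits this problem, since it spends its updates on the few coefficients that matter (Kavukcuoglu et al., 2010). Each update involves two tasks: finding the best coordinate, and refreshing the correlations between the residual and the shifted atoms.

The first task is well understood. A full scan costs $O(KT)$, and it can be avoided with a tournament tree (Krstulović & Gribonval, 2006). Moreau, Oudre and Vayatis (2018) avoid it by cutting the signal into segments, which gives their distributed algorithm DICOD and its sequential variant. They observe that the gain ends when the segments have length $W$, because the second task costs $O(KW)$ in any case. The same balance fixes the segment size in Moreau and Gramfort (2019). The refresh formula goes back to Mallat and Zhang (1993).

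This paper asks whether $KW$ is the true cost of a greedy update. Even subtracting one atom from the residual takes $W$ operations, so a faster method cannot keep either the residual or the correlations up to date.

We show that the answer depends on the precision required. Updates that are greedy up to a relative error $\delta$ can be made at an amortized cost that depends on $W$ only through logarithms and the frame bound $\Lambda$. No assumption is made on the signal, on the sparsity of the solution or on the smallest singular value of the dictionary. Conversely, we encode satisfiability in the trajectory of the descent and obtain a conditional lower bound. For the steepest-coordinate rule, the two bounds have the same exponent.

Section 2 describes the algorithm. Section 3 states its guarantees and the lower bound. Complete proofs are in the supplementary materials.

## 2. Sketched Convolutional Coordinate Descent (SKICOD)

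**Notations.** The signal $X$ has $T$ samples in $\mathbb R^P$. The atoms $D_0,\dots,D_{K-1}$ have $W$ samples in $\mathbb R^P$ and unit norm. A coordinate is a pair $i=(k,t)$ with $0\le t<L=T-W+1$. Column $i$ of the matrix $D$ is atom $k$ started at time $t$, and $G=D^\top D$. Unmarked norms are Euclidean. We write $e(x)=\exp(2\pi\mathrm ix)$ and $\mathrm{Sh}(x)=\mathrm{sign}(x)(|x|-\lambda)_+$.

Let $\hat D(\omega)$ be the $P\times K$ matrix with columns $\sum_t D_k[t]e(-\omega t)$. The upper frame bound is
$$\Lambda=\sup_\omega\|\hat D(\omega)\|_{\rm op}^2\in[1,KW].$$
It is the squared norm of the synthesis operator when all shifts $t\in\mathbb Z$ are allowed. The algorithm takes $\Lambda$, or any upper bound on it, as an input.

Costs count arithmetic operations, and finite precision is treated in Appendix C. The symbol $\tilde O$ hides powers of the logarithms of $K$, $P$, $T$, $1/\delta$, $(\|X\|+\lambda)/\epsilon$, the number of updates and the inverse failure probability. Here $\epsilon$ is the stopping tolerance.

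### 2.1 Greedy Descent with Approximate Correlations

**Selection rules.** For $\lambda>0$, the objective is
$$E(Z)=\tfrac12\|X-DZ\|^2+\lambda\|Z\|_1 .$$
The correlations are $g=g(Z)=D^\top(X-DZ)$, so the variable $\beta$ of Moreau et al. (2018) is $Z+g$. A greedy rule gives each coordinate a score and updates a coordinate of largest score. We consider two rules, named as in Nutini et al. (2015).

* **GS-r (longest step).** The step is $\Delta=\mathrm{Sh}(Z_i+g_i)-Z_i$ and the score is $|\Delta|$. This is the rule of Moreau et al. (2018).
* **GS-s (steepest coordinate).** The score is the distance from $g_i$ to $\lambda\partial|Z_i|$. The step is the same, except that it is truncated at zero if it would reverse the sign of $Z_i$ (Karimireddy et al., 2019).

Both scores are 1-Lipschitz in $g_i$. We write $S(Z)$ for the largest score, which vanishes exactly at the minimizers of $E$. We set $\kappa=1$ for GS-s and $\kappa=2$ for GS-r.

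**Approximate updates.** Let $0<\delta\le1/8$. An update at $Z$ is **$\delta$-greedy** if its coordinate and its step are those that the rule produces from some vector $\tilde g$ with
$$\|\tilde g-g(Z)\|_\infty\le\delta\,S(Z).\tag{1}$$
The tolerance is relative to the current score, so it shrinks as the run converges. The largest score $\tilde S$ computed from $\tilde g$ satisfies $|\tilde S-S|\le\delta S$. An exact greedy update is $\delta$-greedy for every $\delta$.

We study the following task.

> $\mathrm{Run}(N,\epsilon,\delta)$: list successive $\delta$-greedy updates from $Z=0$. The list must contain $N$ updates, or end earlier at a point where $S<\epsilon$.

### 2.2 SKICOD

The algorithm combines a fast approximate convolution with a schedule that keeps its errors from accumulating.

**Approximate convolution.** The first ingredient is a sparse Fourier transform applied to the Gram kernel.

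**Lemma 1.** *After preprocessing the dictionary in time $\tilde O(K^2PW)$, the following holds. Given $\eta>0$, $B\ge1$, and a vector $u$ with at most $B$ nonzero entries such that $\Lambda\|Du\|^2\le B\eta^2$, one can compute in time $\tilde O(KB)$ a vector $\tilde y$ with $\tilde O(B)$ nonzero entries such that $\|\tilde y-Gu\|_\infty\le\eta$ with high probability. The preprocessing is deterministic, and each call uses fresh randomness.*

**Trackers.** A tracker of scale $\sigma$ stores an estimate of $g$ and a heap of the resulting scores. It refreshes the estimate only when it is called. Number its calls $\nu=0,1,\dots$, and let $Z_{(\nu)}$ be the code at call $\nu$.

At call $0$, the tracker computes $\tilde g_{(0)}=g(Z_{(0)})$ by FFT. For $\nu\ge1$, let $\nu^-$ be $\nu$ with its lowest nonzero binary digit cleared. The tracker sets
$$\tilde g_{(\nu)}=\tilde g_{(\nu^-)}-\tilde y_\nu ,\tag{2}$$
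where $\tilde y_\nu$ is given by Lemma 1 for
$$u=Z_{(\nu)}-Z_{(\nu^-)},\qquad \eta=\frac{\delta\sigma}{2h},\qquad h=2+\lceil\log_2N\rceil .$$
The budget $B$ is proportional to the number of updates made between the two calls, and is given in (7). Unrolling (2) involves fewer than $h$ corrections, so the estimate has error at most $\delta\sigma/2$.

**Algorithm 1 (SKICOD).** Let $\sigma_j=2^{j-1}\epsilon$, and let $J\ge0$ be minimal with $\sigma_J\ge\|X\|+\lambda$. Use one tracker for each of $\sigma_0,\dots,\sigma_J$. Start from $Z=0$ and repeat at most $N$ times:

1. For $j=J,J-1,\dots,0$, call tracker $j$ and read its largest score $\tilde S$. Leave this loop as soon as $\tilde S\ge\sigma_j$.
2. If no tracker passed the test, stop.
3. Apply the greedy update computed from the estimate of tracker $j$. Refresh the key of the updated coordinate in every heap.

### 2.3 Discussion

The closest earlier work is that of Průša, Holighaus and Balazs (2021), who accelerate matching pursuit by discarding the small entries of the Gram matrix. Their method exploits the localized kernels of Gabor dictionaries. Its error bound grows with the sum of the step sizes since the last full recomputation. SKICOD needs no decay of the kernel and recomputes the correlations only once per scale.

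For general matrices, Dhillon et al. (2011) and Karimireddy et al. (2019) select coordinates by nearest-neighbor search, and Stich et al. (2017) maintain bounds on the gradient. These methods still update the residual or the affected gradient entries, which costs $\Omega(W)$ here. We know of no earlier polylogarithmic bound for long dense kernels, and of no earlier lower bound for this task.

Several of our tools are borrowed. Lemma 1 uses the hashing and phase decoding of sparse Fourier algorithms (Gilbert et al., 2005; Iwen, 2010; Hassanieh et al., 2012). Dyadic schedules like (2), also combined with sketches, appear in interior point methods (van den Brand et al., 2020; Lee & Vempala, 2021). The lower bound starts from the variable splitting of Williams (2005).

## 3. Properties of SKICOD

**Convergence.** The relaxation (1) changes only the constants in the usual descent guarantees. The rate below follows the argument of Karimireddy et al. (2019).

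**Proposition 1.** *A $\delta$-greedy update with step $\Delta$ decreases $E$ by at least $\Delta^2/3$. For GS-s, after $q$ such updates from zero,*
$$E(Z)-\min E\le \frac{8\|X\|^4}{\lambda^2q}.$$

**Displacement of the residual.** The cost of a call in (2) is governed by $\|Du\|^2$. For $\ell$ steps of size $s$, the triangle inequality bounds this quantity by $\ell^2s^2$, which is too large for our purpose. Along a greedy run, the growth is essentially linear in $\ell$.

**Proposition 2.** *Suppose that $\ell\ge1$ successive $\delta$-greedy updates lead from $Z$ to $Z'$, and that $S(Z),S(Z')\le s$. Then, for an absolute constant $C_*\ge1$,*
$$\|D(Z'-Z)\|^2\le C_*\,\Lambda^{\kappa-1}(\log_2 2\ell)^{3/2}\,\ell s^2 .$$

Nothing is assumed about the scores between the two endpoints. The proof is short for GS-s. It is harder for GS-r, where a tiny coefficient with a large gradient can have a small score while its removal releases much energy.

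**Complexity of SKICOD.**

**Theorem 1.** *For every dictionary and every signal, SKICOD solves $\mathrm{Run}(N,\epsilon,\delta)$ with high probability in time*
$$\tilde O\!\left(KPT+K^2PW+N\,\frac{K\Lambda^{\kappa}}{\delta^2}\right).$$

*Proof sketch.* A tracker of scale $\sigma$ is called only when $S\le3\sigma$. By Proposition 2, a correction that spans $\ell$ updates needs a budget $\tilde O(\ell\Lambda^\kappa/\delta^2)$. Each update is spanned by logarithmically many corrections. See Appendix C. ∎

The first two terms are the usual costs of initializing the correlations and the Gram kernel. Using the classical refresh whenever it is cheaper gives an amortized cost of $\tilde O(K\min(W,\Lambda^\kappa/\delta^2))$ per update.

The experiments of Moreau et al. (2018) use normalized atoms with independent Gaussian entries. A trigonometric polynomial with $W$ standard Gaussian coefficients has supremum $O(\sqrt{W\log W})$ with probability tending to one (Salem & Zygmund, 1954). The norms of the atoms before normalization concentrate around $\sqrt{PW}$. Hence $\Lambda=O(\log W)$ for fixed $K$ and $P$.

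**Corollary 1.** *Fix $K$ and $P$, and draw normalized Gaussian atoms. With probability tending to one as $W\to\infty$, SKICOD runs in time $\tilde O(T+N/\delta^2)$ on every signal, for both rules.*

The classical refresh takes time $\tilde O(T+NW)$ in this setting.

**Optimality.** We use the Strong Exponential Time Hypothesis (SETH) for bounded-error randomized algorithms on a word RAM (Impagliazzo & Paturi, 2001). By the sparsification lemma (Impagliazzo et al., 2001), it has the following form. For every $c>0$, there are $k_0$ and $C_0$ such that satisfiability of $k_0$-CNF formulas with $m_0$ variables and at most $C_0m_0$ clauses cannot be decided in time $O(2^{(1-c)m_0})$.

**Theorem 2.** *Assume SETH. Fix $a,b>0$, let $\theta=\min(1,a+2b)$, and let $0<c<\theta$. For either rule, no algorithm solves $\mathrm{Run}(N,\frac12,\delta)$ with probability $2/3$ in time $O(TW^{\theta-c})$ on all instances with $O(\log T)$-bit entries and*
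$$\Lambda\le W^a,\qquad \delta=W^{-b},\qquad K,P\le\log^2W,\qquad W^2\le T\le W^3,\qquad N\le2T .$$

*Proof sketch.* Split the variables of a formula into two groups. A *clock* atom is activated at successive positions, each activation triggering the next. During one period of the clock, *probe* atoms switch on to spell an assignment of the second group. They are then thresholded back to exactly zero, which erases their errors. The shifts of a long *witness* atom enumerate the assignments of the first group, and one of them overtakes the clock only if the formula is satisfied. A Rudin–Shapiro mask spreads the spectrum of the atoms, trading a smaller $\Lambda$ for a smaller gap between scores. See Appendix D. ∎

On this class of instances, the optimal amortized cost of an update is therefore as follows, up to factors $W^{o(1)}$.

| Update | Upper bound | Lower bound under SETH |
|---|---|---|
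| exact, either rule | $W$ | $W$ |
| $\delta$-greedy, GS-s | $\min(W,\Lambda/\delta^2)$ | $\min(W,\Lambda/\delta^2)$ |
| $\delta$-greedy, GS-r | $\min(W,\Lambda^2/\delta^2)$ | $\min(W,\Lambda/\delta^2)$ |

The first lower bound follows by taking $b=1/2$, and it holds for every $a>0$. For GS-r, the exponents agree when $a+2b\ge1$ and in the limit $a\to0$. We do not close the remaining gap.

## 4. Conclusion

Under SETH, the factor $W$ in the cost of a greedy convolutional update is unavoidable if the update must be exact. It can be removed when a constant relative error is allowed and the frame bound is small.

Theorem 1 also applies to images and volumes. Flattening the array gives a one-dimensional problem on a subset of the coordinates, which the proof allows, and it does not increase $\Lambda$.

These results are asymptotic. We report no experiments, and the logarithmic factors are probably too large for atoms of a few hundred samples. Very smooth atoms have $\Lambda$ of order $W$ and gain nothing. Finally, SKICOD is sequential, and Proposition 2 uses the global maximum of the scores. Extending it to the asynchronous workers of DICOD remains open.

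# Supplementary Materials

## A. Decrease of the Objective (Proposition 1)

Consider an update of coordinate $i$ from $z$ to $z+\Delta$. The objective decreases by
$$\Delta E=g_i\Delta-\Delta^2/2+\lambda|z|-\lambda|z+\Delta| .$$
By (1), $|g_i-\tilde g_i|\le\delta S\le\tilde S/7$.

**GS-r.** Here $|\Delta|=\tilde S$, and $\tilde\zeta=\tilde g_i-\Delta$ belongs to $\lambda\partial|z+\Delta|$. Substituting $\lambda|z+\Delta|=\tilde\zeta(z+\Delta)$ gives
$$\Delta E=(g_i-\tilde g_i)\Delta+\Delta^2/2+(\lambda|z|-\tilde\zeta z)\ \ge\ \Delta^2/3+(\lambda|z|-\tilde\zeta z).\tag{3}$$
The last bracket is nonnegative.

**GS-s.** The step does not cross zero and satisfies $|\Delta|\le\tilde S$. The initial rate of decrease along it is at least $6\tilde S/7$. Hence
$$\Delta E\ge|\Delta|\,(6\tilde S/7-|\Delta|/2)\ge\Delta^2/3 .$$

For the rate, let $Z^*$ be a minimizer and $R=\|X\|^2/\lambda$. Since $E(Z)\le E(0)$, we have $\|Z-Z^*\|_1\le R$. By convexity, the gap $\Gamma=E(Z)-E(Z^*)$ is at most $SR$.

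An untruncated step has $|\Delta|=\tilde S$, so it decreases $E$ by at least $S^2/4\ge\Gamma^2/(4R^2)$. It thus increases $1/\Gamma$ by at least $1/(4R^2)$. Before each truncated step, the previous update of the same coordinate was untruncated. At least half of the steps are therefore untruncated, and $\Gamma\le8R^2/q$. ∎

## B. Auxiliary Results

### B.1 Approximate convolution (Lemma 1)

Encode $(k,t)$ by the integer $x=Kt+k$. For every $t\in\mathbb Z$, let $y[x]$ be the inner product of $Du$ with atom $k$ started at $t$. Then $y$ extends $Gu$, and $\|y\|^2\le\Lambda\|Du\|^2\le B\eta^2$. Its support lies in a known interval $\mathcal I$ of $2^m=O(KT)$ integers.

With $\hat y(\omega)=\sum_xy[x]e(-\omega x)$, we have
$$\hat y(\omega)=\sum_{l}\hat Q_l(\omega)\sum_s u_l[s]\,e(-\omega Ks),\qquad Q_l[K\tau+k]=\sum_z\langle D_k[z],D_l[z+\tau]\rangle .\tag{4}$$
The kernels $Q_l$ are supported on $|x|<KW$, and FFTs compute them in time $\tilde O(K^2PW)$.

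**Preprocessing.** For $0\le j<j_0$, tabulate by FFT the transform of $(x/KW)^jQ_l[x]$ at the multiples of $1/(8KW)$. If $\omega_0$ is the grid point nearest to $\omega$, then $|2\pi(\omega-\omega_0)x|<1$ on the support. Taylor's formula gives $\hat Q_l(\omega)$ in time $O(j_0)$, with error at most $\|Q_l\|_1/j_0!$.

We take $j_0$ logarithmic, so that this error is at most $\eta/(32\|u\|_1)$. In SKICOD, $\|u\|_1\le 2N\|X\|$ by Proposition 1, so one value of $j_0$ serves all calls.

**Buckets.** For a prime $p$ and a real number $\vartheta$, define
$$F_\vartheta[\rho]=\sum_{x\equiv\rho\ (p)}y[x]e(-\vartheta x)=\frac1p\sum_{j=0}^{p-1}\hat y(\vartheta+j/p)\,e(j\rho/p).$$
For each $l$, the inner sum in (4) is obtained at these $p$ frequencies by modulating, folding modulo $p$ and applying one FFT. All the buckets are therefore computed in time $\tilde O(Kp+B)$, with error at most $\eta/32$.

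**One trial.** Draw $p$ uniformly among the first $\Pi=\lceil2^{10}m(m+1)B\rceil$ primes, so that $p=\tilde O(B)$. Draw $\vartheta_0$ uniformly among the multiples of $2^{-m}$ modulo 1. Compute the buckets for $\vartheta_0$ and for $\vartheta_j=\vartheta_0+2^{-j}$, $1\le j\le m$.

Fix $x\in\mathcal I$. Each $\vartheta_j$ is uniform, and a nonzero difference $x-x'$ has at most $m$ prime divisors. By orthogonality of characters,
$$\mathbb E\,\big|e(\vartheta_jx)F_{\vartheta_j}[x\bmod p]-y[x]\big|^2=\sum_{x'\ne x}y[x']^2\,\mathbb P(p\mid x-x')\le\frac{mB\eta^2}{\Pi}.$$
By Markov's inequality and a union bound, all $m+1$ deviations are at most $\eta/16$ with probability at least $3/4$. The computed deviations are then below $\eta/8$, and we call the trial *good for $x$*.

Suppose the trial is good for $x$ and $|y[x]|\ge\eta/2$. In the bucket of $x$, the argument of $F_{\vartheta_j}/F_{\vartheta_0}$ is within $2\arcsin(1/4)<\pi/2$ of that of $e(-x/2^j)$. Given $x$ modulo $2^{j-1}$, the two possible values of $e(-x/2^j)$ are opposite, so the nearer one determines $x$ modulo $2^j$. This recovers $x$. Running this decoding in every bucket gives at most $p$ candidates.

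**Output.** Make logarithmically many independent trials. By Hoeffding's inequality and a union bound, with high probability every $x\in\mathcal I$ has a strict majority of good trials.

For each candidate $x$, output the median over the trials of $\mathrm{Re}\,\big(e(\vartheta_0x)F_{\vartheta_0}[x\bmod p]\big)$. Output zero elsewhere. The error is at most $\eta/8$ on the candidates, and every other $x$ has $|y[x]|<\eta/2$. ∎

### B.2 Two points with small scores

**Lemma 2.** *Suppose that $S(Z),S(Z+u)\le s$ and that $u$ has at most $\ell$ nonzero entries. Then*
$$\|Du\|^2\le2s\|u\|_1\ \ \text{for GS-s},\qquad \|Du\|^2\le4s\|u\|_1+4\Lambda\ell s^2\ \ \text{for GS-r}.$$

*Proof.* Let $g,g'$ be the correlations at $Z$ and $Z+u$, so that $g-g'=Gu$.

For GS-s, $g$ and $g'$ are within $s$, in sup norm, of subgradients $\zeta,\zeta'$ of $\lambda\|\cdot\|_1$ at the two points. Monotonicity gives $\langle u,\zeta-\zeta'\rangle\le0$, hence $\langle u,Gu\rangle\le2s\|u\|_1$.

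For GS-r, let $p,p'$ be the vectors of exact steps at the two points, and let $w=p'-p$. Then $\|w\|_\infty\le2s$. The vectors $g-p$ and $g'-p'$ are subgradients at $Z+p$ and $Z+u+p'$. Monotonicity in each coordinate gives
$$(u_i+w_i)\big((Gu)_i+w_i\big)\le0 .$$
Summing over the support of $u$,
$$\|Du\|^2\le2s\|u\|_1+2s\sqrt{\ell\Lambda}\,\|Du\|\le2s\|u\|_1+\tfrac12\|Du\|^2+2\Lambda\ell s^2 .\qquad∎$$

### B.3 Displacement along a run (Proposition 2)

Number the updates $q=0,\dots,\ell-1$. Update $q$ adds $\Delta_q$ to coordinate $i_q$. For an interval $I$ of updates, let $u_I$ be their total effect on the code and let $V_I=\sum_{q\in I}\Delta_q^2$. Write $u$ and $V$ for the whole run. In this subsection, $h=\log_22\ell$ and $C$ denotes absolute constants.

Since $\|u\|_1\le\sum_q|\Delta_q|\le\sqrt{\ell V}$, Lemma 2 reduces the proposition to
$$\sqrt V\le C\Lambda^{\kappa-1}h^{3/2}s\sqrt\ell .\tag{5}$$

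For GS-s, Proposition 1 and convexity give $V/3\le E(Z)-E(Z')\le s\|u\|_1\le s\sqrt{\ell V}$, which proves (5). The rest of the proof concerns GS-r.

**Step 1: every interval satisfies $\|Du_I\|^2\le C\Lambda hV_I$.** Inequalities of this type appear for products of projections in Sakai (1995).

Cut $I$ into $O(h)$ consecutive blocks, such that the first and last are singletons and adjacent sizes differ by a factor at most 10. To do so, use sizes $1,2,4,\dots$ from both ends and merge the leftover into a central block. If $|I|\le5$, use singletons.

In each block $A$, mark an update with smallest $|\Delta_q|$. Just before it, the score is at most $\frac87\sqrt{V_A/|A|}$.

Let $U$ be the union of two adjacent blocks. At its two marks, the scores are at most $C\sqrt{V_U/|U|}$. The change of the code between them has at most $|U|$ nonzero entries and $\ell_1$ norm at most $\sqrt{|U|V_U}$. By Lemma 2, its image under $D$ has squared norm at most $C\Lambda V_U$.

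These changes, together with the last update of $I$, add up to $u_I$. Each update lies in at most two sets $U$. The Cauchy–Schwarz inequality over the $O(h)$ pieces proves the claim.

**Step 2: an energy balance.** Let $g$ be the correlations and $p$ the vector of exact steps at the initial point $Z$. Put $\zeta=g-p$. Then $\|p\|_\infty\le s$ and $\zeta_i\in\lambda\partial|Z_i+p_i|$.

Let $\mathcal F$ be the set of updates that visit their coordinate for the first time in the run. In sums over $\mathcal F$, write $i=i_q$. Summing (3), and keeping the brackets only for $q\in\mathcal F$, gives
$$E(Z)-E(Z')\ge V/3+\sum_{q\in\mathcal F}(\lambda|Z_i|-\tilde\zeta_qZ_i).$$
On the other hand, $\lambda|Z'_i|\ge\zeta_iZ'_i$ and convexity of the quadratic term give
$$E(Z)-E(Z')\le\langle p,u\rangle+\sum_{q\in\mathcal F}(\lambda|Z_i|-\zeta_iZ_i).$$
As $|\tilde\zeta_q|\le\lambda$, we have $(\tilde\zeta_q-\zeta_i)(Z_i+p_i)\le0$. Therefore
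$$V/3\le\langle p,u\rangle+\sum_{q\in\mathcal F}p_i(\zeta_i-\tilde\zeta_q).$$
If $g^q$ and $\tilde g^q$ are the true and approximate correlations at update $q$, then
$$\zeta_i-\tilde\zeta_q=(Gu_{[0,q)})_i+(g_i^q-\tilde g_i^q)+\Delta_q-p_i,\qquad |g_i^q-\tilde g_i^q|\le|\Delta_q|/7 .$$
Dropping the terms $-p_i^2$, we obtain
$$V/3\le3s\sqrt{\ell V}+\sum_{q\in\mathcal F}p_i\,(Gu_{[0,q)})_i .\tag{6}$$

**Step 3: the last sum.** We use a dyadic decomposition, as in the Rademacher–Menshov inequality. Each pair $q'<q$ is separated by exactly one pair $(I,I')$ of sibling dyadic intervals, with $q'\in I$ and $q\in I'$. The sum in (6) thus equals
$$\sum_{(I,I')}\langle Du_I,\,Dp_{I'}\rangle ,$$
where $p_{I'}$ is the restriction of $p$ to the coordinates first visited during $I'$.

We have $\|Dp_{I'}\|^2\le\Lambda s^2|I'|$. By Step 1 and Cauchy–Schwarz, each of the at most $h$ dyadic levels contributes at most $\sqrt{C\Lambda hV}\sqrt{\Lambda s^2\ell}$. Hence $V\le C\Lambda h^{3/2}s\sqrt{\ell V}$, which is (5). ∎

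## C. Proof of the Complexity Bound (Theorem 1)

For a correction in (2) that spans $\ell$ updates, the algorithm uses the budget
$$B=36\,C_*\,\Lambda^\kappa h^{7/2}\,\ell/\delta^2 .\tag{7}$$

**Correctness.** We show by induction over the calls that:

1. tracker $j$ is called only at points where $S\le3\sigma_j$;
2. after the call, its estimate has error at most $\delta\sigma_j/2$;
3. every update is $\delta$-greedy.

The earlier updates decrease $E$, so $\|g\|_\infty\le\|X\|$ and $S\le\|X\|+\lambda\le\sigma_J$. For $j<J$, tracker $j+1$ has just reported $\tilde S<2\sigma_j$ with error at most $\delta\sigma_j$. This proves the first claim.

Proposition 2 now applies between calls $\nu^-$ and $\nu$, with $s=3\sigma_j$. It gives $\Lambda\|Du\|^2\le B\eta^2$ for the budget (7), so Lemma 1 applies. Unrolling (2) proves the second claim.

If tracker $j$ triggers an update, then $S\ge\sigma_j-\delta\sigma_j/2\ge\sigma_j/2$. Its error is then at most $\delta S$, which is the third claim. If the algorithm stops early, then $S<\sigma_0(1+\delta/2)<\epsilon$.

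There are at most $(J+1)N$ calls. Each uses fresh randomness, so Lemma 1 holds conditionally on the past. A union bound controls the total failure probability.

**Cost.** Each of the $J+1$ trackers is initialized once, in time $\tilde O(KPT)$.

For a fixed $v$, the intervals $(\nu^-,\nu]$ of length $2^v$ are disjoint. Each update is therefore spanned by at most $h$ corrections of a given tracker. The budgets of this tracker add up to $\tilde O(N\Lambda^\kappa/\delta^2)$, and Lemma 1 costs $\tilde O(K)$ times as much. The vector $u$ is read from the list of updates in time $\tilde O(\ell)$.

A tracker stores one estimate and a stack of sparse corrections. The corrections that make up $\tilde g_{(\nu^-)}$ are an initial part of those that make up $\tilde g_{(\nu-1)}$. At call $\nu$, the tracker undoes the others and applies $\tilde y_\nu$. Each correction is applied once and undone at most once, with one heap operation per entry. This proves the bound. ∎

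**Finite precision.** For fixed-point inputs with logarithmically many bits, the same bound holds on a word RAM. The only inexact computations are the initial FFTs and the transforms in Lemma 1. The proof leaves room for additive errors $\eta$ in the former and $\eta/32$ in the latter, and polylogarithmically many bits achieve this. The outputs of Lemma 1 have error at most $\eta/2$, so they can be rounded to a dyadic grid. All other operations are exact additions and comparisons.

## D. Proof of the Lower Bound (Theorem 2)

Consider a $k_0$-CNF formula with $m_0$ variables and $1\le d\le C_0m_0$ clauses, where $m_0$ is large. We decide its satisfiability with two instances of $\mathrm{Run}$.

### D.1 Parameters

Set
$$\theta'=\theta-\frac c2,\qquad m=\Big\lfloor\frac{\theta'm_0}{\theta'+2}\Big\rfloor,\qquad m'=m_0-m,\qquad n=2^m,\qquad W=\lfloor n^{1/\theta'}\rfloor .$$
Then $3n\le W$ and $W^2\le2^{m'}=O(W^2)$.

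Let $r\le n$ be a power of two within a factor 2 of $n^{2b/(a+2b)}$. Since $\theta'<a+2b$,
$$r\le W^{2b-\Omega(1)},\qquad n/r\le W^{a-\Omega(1)} .\tag{8}$$
Let $H$ be the power of two in $[128d,256d)$, and set
$$\mu=\frac1{H-11/4}\le\frac1{125d},\qquad v=1+\frac\mu2,\qquad L=4H2^{m'} .$$
The value of $\mu$ is chosen so that
$$(H-3)\mu=1-\mu/4,\qquad (H-2)\mu=v+\mu/4 .\tag{9}$$

Identify the assignments of the first $m$ variables with $x\in\mathbb Z_n$, through binary digits. A *probe type* is a pair $\pi=(j,o)$ with $1\le j\le d$ and $o\in\{0,1\}$. Let $\varphi_{(j,1)}\equiv1$, and let $\varphi_{(j,0)}(x)$ indicate whether $x$ satisfies some literal of clause $j$.

An assignment $y$ of the other $m'$ variables *selects* $d$ types. For each $j$, it selects $(j,1)$ if it satisfies clause $j$, and $(j,0)$ otherwise. The sum of $\varphi_\pi(x)$ over the selected types is the number of clauses satisfied by $(x,y)$.

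### D.2 The dictionary

**Factoring the clauses.** For functions on $\mathbb Z_n$, write $\hat F(\nu)=n^{-1}\sum_xF(x)e(-\nu x/n)$ and $\|F\|_A=\sum_\nu|\hat F(\nu)|$. This norm is submultiplicative. A binary digit of $x$ is a square wave, and summing geometric series shows that its norm is $O(m)$. Each $1-\varphi_{(j,0)}$ is a product of at most $k_0$ digits or complements of digits. Hence $\|\varphi_\pi\|_A\le A$ for all $\pi$, with $1\le A=O(m^{k_0})$.

The Rudin–Shapiro sequence of length $r$ has values $\pm1$ and satisfies $|\sum_{x<r}\xi(x)e(\omega x)|\le\sqrt{2r}$ for all $\omega$ (Rudin, 1959). Extend it periodically to $\mathbb Z_n$. The first instance uses this function $\xi$, and the second uses its negative.

We have $\|\hat\xi\|_\infty\le\sqrt{2/r}$. Moreover $\|\xi\|_A\le\sqrt r$, as $\xi$ has at most $r$ nonzero coefficients. So $F_\pi=\xi\varphi_\pi$ satisfies
$$\|F_\pi\|_A\le A\sqrt r,\qquad\|\hat F_\pi\|_\infty\le A\sqrt{2/r}.$$

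Define real functions $f_\pi,w_\pi$ on $\mathbb Z_n$ by
$$\hat w_\pi=\sqrt{|\hat F_\pi|/n},\qquad \hat f_\pi=\hat F_\pi\big/\sqrt{n|\hat F_\pi|},$$
with the convention $0/0=0$. Then
$$\sum_{z\in\mathbb Z_n}f_\pi(z)w_\pi(z-x)=F_\pi(x),\qquad\|f_\pi\|^2=\|w_\pi\|^2\le A\sqrt r .$$
Put $\gamma=\mu/(16A\sqrt r)$. By (8), $100\delta\le\gamma\le\mu/16$.

**Atoms.** There are $K=2d+2$ atoms: the clock, the witness, and one probe of each type. Their nonzero entries are as follows.

1. In one channel, the clock has entries $(\frac12,-\frac12)$ at offsets $0,1$.
2. In one channel for each $\pi$, the clock has the entry $(8d)^{-1/2}$ at offset $0$. Probe $\pi$ has entries $\sqrt{8d}\,\mu\,(-1,0,1,\dots,1)$ at offsets $0,\dots,H-1$.
3. In another channel for each $\pi$, probe $\pi$ has the entry $-\sqrt\gamma f_\pi(z)$ at offset $n+z$, for $0\le z<n$. The witness has the entry $\sqrt\gamma\,w_\pi(z\bmod n)$ at offset $z$, for $0\le z<3n$.
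4. Each atom has a private channel, with one entry at offset $0$ that brings its norm to 1.

In items 1–3, the squared norm is $3/4$ for the clock, at most $8d\mu^2H+\mu/16<0.1$ for a probe, and at most $6d\mu/16<0.1$ for the witness. The private entries are therefore at least $1/2$.

**Gram matrix.** The construction gives these off-diagonal entries.

* Clocks at distance 1 have correlation $-1/4$. Clocks further apart are orthogonal.
* A probe at $s$ and the clock at $s+j$ have correlation $-\mu$ if $j=0$, $\mu$ if $2\le j<H$, and $0$ otherwise.
* Probes of different types are orthogonal. Probes of the same type at distance at least $H$ have correlation at most $\mu/16$ in absolute value.
* Witnesses are orthogonal to clocks. The witness at $t$ and probe $\pi$ at $s$ have correlation $-\gamma F_\pi(t-s)$ if $|t-s|<n$, and $0$ if $|t-s|\ge2n$. Its absolute value is always below $\mu$.

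**Frame bound.** Summing Dirichlet kernels gives, for any $f$ on $\mathbb Z_n$,
$$\sup_\omega\Big|\sum_{0\le z<n}f(z)e(-\omega z)\Big|=O(n\log n)\,\|\hat f\|_\infty .$$
The entries of $\hat D(\omega)$ from item 3 thus have squared modulus $O(\gamma An\log^2n/\sqrt r)=O((n/r)\log^2n)$. The other entries have squared modulus $O(d)$. Bounding the operator norm by the Frobenius norm and using (8), we get $\Lambda\le W^{a-\Omega(1)}$.

### D.3 The signal

Call *blocks* the intervals $[4nj,4nj+n)$ contained in $[0,L)$. Cut the blocks into *periods* of length $H$. There are exactly $2^{m'}$ periods, and we attach one assignment $y$ to each.

Some coordinates are *armed* and receive a *charge* $b_i$.

* All clocks are armed. The charge is $1$ at position $0$, it is $3/4+d\mu v$ at offsets $2,\dots,H-1$ of a period, and it is $3/4$ elsewhere.
* At the first position of each period, the $d$ probes selected by its assignment are armed, with charge $1-\mu/2$.
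* The witnesses inside blocks are armed, with charge $1-\gamma v(d-\frac12)$.

Take $\lambda=10$. Choose $X$ supported on the private channels so that $(D^\top X)_i=\lambda+b_i$ for armed coordinates and $(D^\top X)_i=0$ for the others.

**Rounding.** Round the entries of items 1–3 to multiples of $2^{-p}$, with $p=O(\log T)$. The missing squared norm of an atom is then an integer multiple of $4^{-p}$. Repeatedly subtracting the largest possible square writes this integer as a sum of $O(\log p)$ squares. Using one private channel for each square restores unit norms exactly.

Use the largest private entry of each atom to define $X$, and round $X$ too. For large enough $p$, the rounding changes $g(Z)$ by at most $\delta$ in sup norm whenever $\|Z\|_\infty\le2$. The instance now satisfies the constraints of the theorem on $\Lambda$, $K$, $P$ and $T$. We compute below with the unrounded values and count the rounding as an additional error.

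### D.4 The run is forced

In all the states below, the nonzero coordinates have values in $(0,2]$. They consist of some clocks and of some armed probes of a single period. An unarmed coordinate then has $|g_i|\le5$, so its score is zero even after perturbation.

For an armed coordinate, define its *excess* as
$$\chi_i=b_i-\sum_{i'\ne i}G_{ii'}Z_{i'} .$$
Both rules move $Z_i$ to $(\chi_i)_+$. If $Z_i=0$, its score is $(\chi_i)_+$. If $Z_i>0$, its score is $|\chi_i-Z_i|$ for GS-s and $|(\chi_i)_+-Z_i|$ for GS-r.

**The nominal run.** In the nominal run, the clocks are set to $1$ from left to right. A period that starts at $s$ is processed in four stages:

1. clock $s$ is set to $1$;
2. the $d$ armed probes at $s$ are set to $v$, in any order;
3. clocks $s+1,\dots,s+H-1$ are set to $1$;
4. the $d$ probes return to $0$, in any order.

This run has $N=L+2d\,2^{m'}\le2T$ updates. The Gram entries and (9) give the following scores along it.

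* **Clocks.** The first clock not yet set has excess exactly $1$. Every other clock has score at most $3/4+d\mu v<0.76$.
* **Current probes.** In stage 2, those not yet set have excess $v$, and the others have score $0$. Once $j$ of the clocks $s+2,\dots,s+H-1$ are set, their excess is $v-j\mu$. Their score is thus at most $1-\mu/4$ in stage 3. In stage 4, their excess is $-\mu/4$, and those still nonzero have score at least $v$.
* **Other armed probes.** Those whose stage 2 has not begun have score at most $1-\mu/2+\mu v/16\le1-\mu/4$. Those already reset have negative excess.
* **Witnesses.** A witness at $t$ in the current block has excess
$$1+\gamma v\Big(\xi(x)\sum_{\pi\text{ active}}\varphi_\pi(x)-d+\tfrac12\Big),\qquad x=t-s\bmod n .$$
The same formula holds with an empty sum for the other armed witnesses. The excess is $1+\gamma v/2$ if all $d$ probes are active, $\xi(x)=1$ and $(x,y)$ satisfies the formula. Otherwise it is at most $1-\gamma v/2$.

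Call a period *successful* if some $x$ with $\xi(x)=1$ completes its assignment $y$ to a satisfying one. As $t$ ranges over a block, $x$ ranges over all of $\mathbb Z_n$.

Until the end of stage 2 of the first successful period, the moves allowed by the nominal run lead every other score by at least $\gamma/2\ge50\delta$. At that moment, a witness leads every clock and every probe by at least $50\delta$. The largest score always lies in $[1,1.01]$.

**Stability.** We show by induction that every $\delta$-greedy run follows this order. We also show that its nonzero values are within $6\delta$ of the nominal ones, and that its zeros are exact.

Under this hypothesis $S\le2$, so the excess used by an update has error at most $3\delta$, including the rounding. For an armed coordinate, the absolute Gram entries with the other nonzero coordinates sum to at most 2. Every computed score is therefore within $12\delta+6\delta+3\delta=21\delta$ of its nominal value. A lead of $50\delta$ cannot be reversed, so the selected move is an allowed one.

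It remains to check the new value.

* A clock is set with error at most $3\delta+6\delta(\frac14+d\mu)<6\delta$.
* A probe is set with error at most $3\delta+6\delta\mu<6\delta$.
* A probe is reset to exactly zero, since its computed excess is at most $-\mu/4+15\delta<0$.

This closes the induction. Moreover $S>1/2$ throughout, so the run cannot stop early. Hence a witness appears among the first $N$ updates if and only if some period is successful.

### D.5 End of the reduction

The formula is satisfiable if and only if one of the two instances has a successful period. Both instances are built in time $\tilde O(T)$, and a constant number of repetitions controls the error probability.

An algorithm with running time $O(TW^{\theta-c})$ would therefore decide satisfiability in time
$$m_0^{O(1)}\,2^{m'}n^{1-c/(2\theta')}\le m_0^{O(1)}\,2^{(1-c/6)m_0}.$$
The saving $c/6$ depends on neither $k_0$ nor $C_0$, which contradicts SETH. ∎
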